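# Asymptotically Minimax Quickest Detection in Multiple ON–OFF Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user observes several ON–OFF processes through noise, one at a time, and must name one that is idle at the moment of declaration, with error probability at most $\zeta$. Zhao and Ye gave a Bayesian treatment and asked whether a minimax theory over all busy and idle time distributions is possible. We develop an asymptotic theory of this kind, for fixed $\zeta$ and known observation densities $f_0$ (busy) and $f_1$ (idle) with finite divergences. Its information number is $K=D(f_1\|(1-\beta)f_1+\beta f_0)$ for an explicit $\beta$. When $f_1/f_0$ is bounded, $K$ is smaller than the classic number $D(f_1\|f_0)$. For infinitely many i.i.d. processes, each idle over a given run of $c\log(1/\lambda)$ slots with probability at least $\lambda\to0$, the minimax delay has order $1/\lambda$ if $c>1/K$. For smaller $c$ we find its exact exponent, down to a second threshold below which the delay is infinite. For $N$ processes with arbitrary sample paths, we find the shortest idle period that can be caught with probability $1-\delta$ when it may begin in any of $T$ slots. The leading constant is exact when $\delta\to0$ and $N+\log T/\log(1/\delta)\to\infty$. These limits are attained by declaring at random, with a probability set by a CUSUM statistic that is carried from one process to the next.**

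***Index Terms*—Cognitive radio, CUSUM, minimax formulation, ON–OFF process, quickest change detection, randomized stopping.**

## I. INTRODUCTION

### A. The Classic Minimax Theory

In classic change detection, the observation density changes once, from $f_0$ to $f_1$. Shiryaev [3] placed a prior on the change point. Lorden [4] dispensed with the prior. He showed that, with a mean time $T$ to false alarm, the smallest worst-case delay is asymptotically $\log T/D(f_1\|f_0)$, where $D$ is the Kullback–Leibler divergence. Page's CUSUM [2] attains this limit and is in fact exactly optimal [5]. Because the change is permanent, every alarm raised after it is correct.

### B. Minimax Detection in Multiple ON–OFF Processes

Zhao and Ye [1] considered a user who searches for an idle period among processes that keep alternating between busy and idle. A declaration is correct only if the chosen process is idle at that moment. For infinitely many processes with known geometric busy and idle times, they obtained an optimal policy with two posterior thresholds. They closed by asking whether minimizing the worst-case delay over all busy and idle time distributions gives a well-posed and tractable problem.

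Two obstacles have no classic counterpart. First, without a traffic model, evidence that a process has been idle says nothing about whether it still is. Second, processes that are idle most of the time act as decoys. They are slow to dismiss and slow to certify.

### C. Main Results

We answer the question of [1] in both the infinite and the finite regime. Throughout, $f_0$, $f_1$ and the error level $\zeta$ are fixed and known.

Short idle periods can mask long ones. If each slot is independently busy with a probability above an explicit level $\beta$, no observation justifies a declaration. The user must therefore distinguish $f_1$ from the mixture $(1-\beta)f_1+\beta f_0$. Our central observation is a converse: likelihood ratios against mixtures just below this level yield randomized rules that are reliable on *every* sample path (Lemma 2). This leads to the following results.

- **Infinite regime (Theorem 1).** We take the worst case over all distributions that provide idle runs of length $c\log(1/\lambda)$ with probability at least $\lambda$. We determine the exponent of the minimax delay as $\lambda\to0$, for every $c$ except one boundary value.
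- **Finite regime (Theorems 2 and 3).** For arbitrary sample paths, we find the leading constant of the shortest catchable idle period. This holds jointly in the number $N$ of processes, the time uncertainty $T$ and the miss probability $\delta\to0$, provided that $N+\log T/\log(1/\delta)\to\infty$. The worst-case expected delay has order $N+\log T$, and we find its leading constant when $N=o(\log T)$.
- **Several busy states (Theorem 4).** For fixed $N$, finite alphabets and declarations that concern the next slot, we find the leading constant for every rate at which $\delta\to0$.

### D. Other Related Work

Search among sequences with fixed states is studied in [7]–[9], and detection of a permanent change under sampling control in [10]. Our switching rules adapt the restart rules of [1], [7], [10] and the largest-score rule of [9]. Search for a hidden Markov anomaly is treated in [11].

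The closest results on transient changes concern one stream. A threshold of the form $\log T/D$ for the duration of a detectable signal appears in [12]. Extending [13], Tajer and Heydari [14] allow many episodes and prove asymptotic minimax optimality for windows beyond this scale. There, every episode is at least as long as the window, and false alarms are constrained under the no-change law. We allow episodes of all lengths on all processes and constrain the error in their presence. Divergences to a class of pre-change laws occur in robust and nonparametric change detection [15]–[17], where the class is part of the model. Here the relevant mixture is derived from the constraint. One step of our converse is the window argument of Lai [6].

Randomized stopping against an arbitrary sequence, and an i.i.d. opponent who makes every stop unattractive, go back to the Big Match [18]. A commitment probability that grows exponentially with a score was used by Awerbuch *et al.* [19]. Related prediction problems are studied in [20], [21]. These works observe the past without noise. Stochastic games with noisy monitoring are studied in [22], where the concern is the long-run value. We borrow the idea of exponential randomization. Our contributions are its likelihood-ratio form, its combination with switching, and the matching bounds.

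## II. RELIABLE DETECTION WITHOUT A TRAFFIC MODEL

### A. Model

In slot $t\ge1$, process $i$ has state $Z_i(t)\in\{0,1\}$, where 0 means busy and 1 means idle. The user selects a process $a_t$ and observes $X_t$. Given all states and the past, $X_t$ has density $f_{Z_{a_t}(t)}$. The user may then declare any process idle, which ends the search. Policies may be randomized and do not influence the states.

Let $\tau\le\infty$ be the slot of the declaration and $\mathcal F_t$ the user's history. Let "err" be the event that $\tau<\infty$ and the declared process is busy in slot $\tau$. We write $\mathbb E_z$ for expectation under $f_z$, and $\mathbb E_Q$ for expectation under a density $Q$.

We assume that $D(f_0\|f_1)$ and $D(f_1\|f_0)$ are positive and finite, so both densities may be taken positive. Fix $\zeta\in(0,1)$ and define

$$q_\epsilon=(1-\epsilon)f_1+\epsilon f_0,\qquad \Lambda=\operatorname{ess\,sup}\frac{f_1}{f_0},$$

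$$\beta=\frac{\zeta\Lambda}{1-\zeta+\zeta\Lambda},\qquad K=D(f_1\|q_\beta),\tag{1}$$

with $\beta=1$ if $\Lambda=\infty$. Convexity gives $K\le\beta D(f_1\|f_0)$. The map $(\epsilon,\gamma)\mapsto D(q_\epsilon\|q_\gamma)$ is continuous on $[0,1]^2$, because its integrand is dominated by $(f_0+f_1)|\log(f_1/f_0)|$.

### B. Masking

Call $\gamma$ a *masking level* if $\beta<\gamma<1$ or $\gamma=1$. Put

$$\zeta_\gamma=\frac{\gamma}{\gamma+(1-\gamma)\Lambda}\quad(\zeta_1=1),\qquad s=1-\zeta/\zeta_\gamma .$$

By (1), $\zeta_\gamma>\zeta$, so $s>0$. Bayes' rule gives the following.

*Lemma 1:* Let a slot be busy with probability $\gamma$, independently of the past. Its posterior probability of being busy is at least $\zeta_\gamma$ almost surely, whether or not it is observed.

If all states are i.i.d. at a masking level, then $\Pr[\mathrm{err}]\ge\zeta_\gamma\Pr[\tau<\infty]$. Any policy with $\Pr[\mathrm{err}]\le\zeta$ therefore has

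$$\Pr[\tau=\infty]\ge s.\tag{2}$$

### C. A Randomized Detection Rule

The rule is specified by a score $v(x)$, a gate $\varphi(x)\in[0,1]$, and nonincreasing floors $\alpha_t\in(0,1]$. Set $R_0=\alpha_0$ and

$$R_t=\min\bigl\{1,\ \max\{\alpha_t,\ R_{t-1}e^{v(X_t)}\}\bigr\}.\tag{3}$$

**In slot $t$, declare the observed process with probability $R_{t-1}\varphi(X_t)$.** Thus $\log R_t$ is a CUSUM statistic. It is not reset when the user switches.

We require constants $\rho,b>0$ and $\zeta'\in(0,\zeta)$ such that, for every state $z$,

$$\mathbb E_ze^{v}-1\le\rho\,(\zeta'-\mathbf 1\{z\text{ is busy}\})\,\mathbb E_z\varphi,\qquad \mathbb E_z\varphi\ge b.\tag{4}$$

*Lemma 2:*

L2.1: Under (4), for every switching rule and every array of states,

$$\Pr[\mathrm{err}]\le\zeta'+\frac1\rho\,\mathbb E\sum_{t=0}^{\tau}\alpha_t.\tag{5}$$

L2.2: Let $0<\beta'<\beta$, and let $Q$ be a positive density with $\mathbb E_Q[f_1/q_{\beta'}]>1$. Then $v=\log(Q/q_{\beta'})$ satisfies (4) with a suitable gate.

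*Proof:* See Appendix A. ■

One may read $R_t$ as a balance. In expectation, it is credited in proportion to the probability of a correct declaration and debited in proportion to the probability of a wrong one. The balance cannot become negative, and it does not matter on which process the credit was earned.

### D. The Switching Rule

Fix $0<\epsilon<\beta'<\beta$ and a large constant $G_0$. Our main policy uses the scores

$$v=\log\frac{q_\epsilon}{q_{\beta'}},\qquad g=\max\Bigl\{\log\frac{f_1}{q_\epsilon},\,-G_0\Bigr\}\tag{6}$$

and two levels $0<H\le\bar H\le\infty$. Each visit to a process begins with $S=H$. After each observation, $S$ is replaced by $\min\{S+g(X_t),\bar H\}$, and the visit ends when $S\le0$. The user then moves to a new process in the infinite regime, or to the next process in cyclic order in the finite regime.

Roughly, processes that are busy more than a fraction $\epsilon$ of the time are abandoned, and all other processes make $R_t$ grow.

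## III. MINIMAX DETECTION: THE INFINITE REGIME

### A. Problem Statement

Consider infinitely many independent copies of a stationary alternating renewal process. Its busy and idle times have arbitrary distributions with finite means $m_B$ and $m_I$. Some opportunity must be guaranteed for the worst case to be finite. With $I$ denoting an idle time, let $\mathcal C(\ell,\lambda)$ consist of all pairs of distributions satisfying

$$\Pr[Z_i(1)=\dots=Z_i(\ell)=1]=\frac{\mathbb E(I-\ell+1)^+}{m_B+m_I}\ge\lambda .$$

The user knows $\ell$ and $\lambda$ but not the distributions. Revisiting a process is allowed. The minimax delay is

$$V(\ell,\lambda)=\inf_\pi\ \sup_{\mathcal C(\ell,\lambda)}\mathbb E\tau\quad\text{subject to}\quad\sup_{\mathcal C(\ell,\lambda)}\Pr[\mathrm{err}]\le\zeta.$$

### B. The Minimax Delay

Let $w=f_1/q_\beta$ and $\bar w=\operatorname{ess\,sup}w$. By (1), $\bar w=1-\zeta+\zeta\Lambda$. Define

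$$\Gamma(c)=1+\sup_{\theta\ge0}\{\theta-c\log\mathbb E_1w^\theta\}.$$

*Theorem 1:* Fix $c>0$, let $\ell=\lceil c\log(1/\lambda)\rceil$, and let $\lambda\to0$.

1. If $c>1/K$, then $V(\ell,\lambda)=\Theta(1/\lambda)$.
2. If $1/\log\bar w<c\le1/K$, then $\Gamma(c)<\infty$ and $V(\ell,\lambda)=\lambda^{-\Gamma(c)+o(1)}$.
3. If $c<1/\log\bar w$, then $V(\ell,\lambda)=\infty$ for all small $\lambda$.

*Proof:* See Appendix C. ■

The third case is empty when $\Lambda=\infty$. The lower bounds are proved for explicit distributions and hold even if the user knows them. The upper bounds use only independence and stationarity, so they cover heavy-tailed busy times as well.

## IV. MINIMAX DETECTION: THE FINITE REGIME

### A. Problem Statement

With $N$ processes we need no stochastic assumption on the traffic. Call a policy *reliable* if $\Pr[\mathrm{err}]\le\zeta$ for every deterministic array of states. A reliable policy meets the constraint under every traffic law, including laws with dependence across processes.

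Let $\ell^*(N,T,\delta)$ be the least $\ell$ for which some reliable policy satisfies

$$\Pr[\tau\ge\nu+\ell]\le\delta\tag{7}$$

for every $\nu\le T$ and every array in which some process is idle in slots $\nu,\dots,\nu+\ell-1$. In words, the user rarely lets such a period pass without having declared.

### B. The Shortest Catchable Idle Period

For $0\le\epsilon\le\beta$, put

$$D_1(\epsilon)=D(q_\epsilon\|f_1),\qquad D_2(\epsilon)=D(q_\epsilon\|q_\beta),$$

$$L(A_1,A_2)=\min\{x:\ xD_1(\epsilon)\ge A_1\text{ and }xD_2(\epsilon)\ge A_2\text{ for some }\epsilon\in[0,\beta]\}.$$

*Theorem 2:* Along any sequence with $\delta\to0$ and $N+\log T/\log(1/\delta)\to\infty$,

$$\ell^*(N,T,\delta)=(1+o(1))\,L\bigl(N\log(1/\delta),\ \log T\bigr).$$

*Proof:* See Appendix D. ■

The optimizing $\epsilon$ is the busy fraction of the worst decoys. Finding the idle process among them takes $N\log(1/\delta)/D_1(\epsilon)$ slots. Earning enough credit to declare a decoy takes $\log T/D_2(\epsilon)$ slots. The worst decoys make these two times equal.

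The extreme cases are $L(0,A_2)=A_2/K$ and $L(A_1,0)=A_1/D(q_\beta\|f_1)$. By convexity of $D_1$ and $D_2$, $L(A_1,A_2)$ is at least the sum of these two values.

### C. Worst-Case Expected Delay

Following Lorden, define

$$W^*(N,T)=\inf_{\pi\text{ reliable}}\ \sup\ \operatorname{ess\,sup}\ \mathbb E[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}].$$

The supremum is over $\nu\le T$ and all arrays in which some process is idle from slot $\nu$ onward.

*Theorem 3:* Uniformly in $N,T\ge1$, we have $W^*(N,T)=\Theta(N+\log T)$. If $T\to\infty$ and $N=o(\log T)$, then

$$W^*(N,T)=(1+o(1))\,\frac{\log T}{K}.$$

*Proof:* See Appendix E. ■

## V. EXTENSIONS AND DISCUSSIONS

### A. Declaring for the Next Slot

A radio transmits after it senses. It is therefore natural to require that a declaration concerning slot $t$ be made before $X_t$ is seen. We call this the *next-slot criterion*.

Lemma 1 is then replaced by the prior probability, so $\zeta_\gamma=\gamma$. For $\beta'<\zeta$, L2.2 holds with $\varphi\equiv1$ and $\zeta'=\beta'$. The proofs use the formula for $\beta$ only through these two facts. Hence Theorems 1–3 hold under the next-slot criterion with $\beta=\zeta$ and $\bar w=\operatorname{ess\,sup}f_1/q_\zeta$. Masking then matters even for unbounded likelihood ratios.

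### B. Several Busy States and Arbitrarily Small Miss Probability

Suppose there is one idle state and a finite set of busy states, such as different transmit powers. Assume that all $f_z$ are positive on a finite alphabet, and that $f_1$ is not a mixture of the busy laws. Let $\mathcal M_x$ be the set of mixtures of the $f_z$ with total weight at least $x$ on busy states. For a distribution $Q$, define

$$J_1(Q)=\frac1ND(Q\|f_1)+\Bigl(1-\frac1N\Bigr)\min_{h\in\mathcal M_0}D(Q\|h),\qquad J_2(Q)=\min_{h'\in\mathcal M_\zeta}D(Q\|h').$$

*Theorem 4:* Under these assumptions and the next-slot criterion, fix $N$, let $\delta\to0$, and let $T\ge2$ vary arbitrarily. Then

$$\ell^*(N,T,\delta)=(1+o(1))\max_Q\min\Bigl\{\frac{\log(1/\delta)}{J_1(Q)},\ \frac{\log T}{J_2(Q)}\Bigr\}.$$

*Proof:* See Appendix F. ■

Here $Q$ need not be a mixture of the $f_z$. When $\delta$ is very small, atypical noise matters as well as unfavorable traffic.

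## VI. NUMERICAL EXAMPLES

Take the Gaussian model of [1] with $\zeta=0.1$ and an SNR of 10 dB, so that the variance ratio is 11. Then $\Lambda=\sqrt{11}$, $\beta\approx0.269$ and $\log\bar w\approx0.208$. Numerical integration gives $K\approx0.118$, whereas $D(f_1\|f_0)\approx0.744$. The classic number thus understates the delay of Theorem 3 by a factor of about 6.3. The two thresholds of Theorem 1 are $c\approx4.8$ and $c\approx8.5$.

For a finite alphabet, let $\chi^2=\sum_x(f_0(x)-f_1(x))^2/f_1(x)$. Expanding the divergences as $\zeta\to0$ gives

$$L(A_1,A_2)\sim\frac{2\,(\sqrt{A_1}+\sqrt{A_2})^2}{\Lambda^2\chi^2\,\zeta^2}.$$

The leading constant in Theorem 2 therefore grows like $\zeta^{-2}$. In the classic problem, the false alarm probability enters only through its logarithm.

## VII. CONCLUSION

Quickest detection in multiple ON–OFF processes has a tractable minimax theory. Its limits are set by mixtures of the busy and idle laws. They are attained by combining a local switching statistic with a global randomized detection rule.

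Our results are asymptotic, with $\zeta$ fixed. Exactly minimax policies remain open. So do the boundary $c=1/\log\bar w$ in Theorem 1, and the case of bounded $N$ with $\log T=O(\log(1/\delta))$ under the original criterion of [1].

## APPENDIX A
## PROOF OF LEMMA 2

By (3), $R_t-R_{t-1}\le\alpha_t+R_{t-1}(e^{v(X_t)}-1)$. Given the past, $a_t$ and $\tau\ge t$, the user declares in slot $t$ with probability $R_{t-1}\mathbb E_z\varphi$, where $z$ is the state of $a_t$. Hence (4) gives

$$\mathbb E\bigl[\mathbf 1\{\tau\ge t\}R_{t-1}(e^{v(X_t)}-1)\bigr]\le\rho\bigl(\zeta'\Pr[\tau=t]-\Pr[\tau=t,\mathrm{err}]\bigr).$$

Summing over $t\le n$,

$$0\le\mathbb ER_{\tau\wedge n}\le\mathbb E\sum_{t=0}^{\tau\wedge n}\alpha_t+\rho\bigl(\zeta'-\Pr[\tau\le n,\mathrm{err}]\bigr).$$

Letting $n\to\infty$ proves L2.1. This argument allows any number of busy states.

For L2.2, let $\mu_z=\mathbb E_ze^v$. Then $\mu_1=\mathbb E_Q[f_1/q_{\beta'}]>1$. Since $\int q_{\beta'}e^v=1$,

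$$(1-\beta')(\mu_1-1)=\beta'(1-\mu_0).$$

Because $\beta'<\beta$, some $\Lambda'<\Lambda$ satisfies $\beta'/(1-\beta')<\zeta\Lambda'/(1-\zeta)$. Take $\varphi=\mathbf 1\{f_1/f_0\ge\Lambda'\}$ and $b_z=\mathbb E_z\varphi>0$, so that $b_1\ge\Lambda'b_0$. Define $\rho$ and $\zeta'$ by

$$\rho\zeta'=(\mu_1-1)/b_1,\qquad\rho(1-\zeta')=(1-\mu_0)/b_0.$$

The first part of (4) holds with equality, and

$$\frac{\zeta'}{1-\zeta'}=\frac{\beta'}{1-\beta'}\cdot\frac{b_0}{b_1}<\frac{\zeta}{1-\zeta}.\qquad■$$

## APPENDIX B
## PROPERTIES OF THE MAIN POLICY

Consider the scores (6). The affine map $x\mapsto\int q_xe^v$ equals 1 at $x=\beta'$ and exceeds 1 at $x=\epsilon$. It therefore exceeds 1 at $x=0$, so L2.2 supplies a gate.

Both scores are bounded in absolute value by some $G$. Both have the sign of $f_1-f_0$, so

$$\kappa=\frac{\mathbb E_1v-\mathbb E_0v}{\mathbb E_1g-\mathbb E_0g}>0 .$$

Put $d_1=-\mathbb E_{q_\epsilon}g$ and $d_2=D(q_\epsilon\|q_{\beta'})$. As $G_0\to\infty$, $d_1\uparrow D_1(\epsilon)$, and we always take $G_0$ large enough that $d_1>0$. By the choice of $\kappa$, the variable

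$$Y_t=v(X_t)-\kappa g(X_t)$$

has the same conditional mean in both states. Averaging over $q_\epsilon$ shows that this mean is $d=d_2+\kappa d_1$.

Also, $\mathbb E_1e^{-g}\le1$. By the maximal inequality for nonnegative supermartingales, along any run of observations in the idle state,

$$\Pr[\text{some partial sum of }g\text{ is}\le-x]\le e^{-x}.\tag{8}$$

For the analysis, let the observations and recursions continue after $\tau$.

*Lemma 3:*

L3.1: Consider a window of slots starting at $\nu$. Let $U$ count its slots with $R_t=1$, let $F$ count the visits that end in it, and let $S_\nu$ be the value of $S$ on entering slot $\nu$. On every sample path,

$$\sum Y_t\le\log\frac1{\alpha_{\nu-1}}+GU+\kappa\bigl(S_\nu+F(H+G)\bigr).\tag{9}$$

L3.2: Let $U_\tau$ count the slots $t\in[\nu,\tau]$ with $R_t=1$. Given $\mathcal F_{\nu-1}$, we have $\Pr[U_\tau\ge k+2]\le(1-b)^k$ for $k\ge0$. Hence $\mathbb EU_\tau\le1+1/b$.

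*Proof:* By (3), $v(X_t)\le\log R_t-\log R_{t-1}+G\mathbf 1\{R_t=1\}$. Therefore $\sum v\le\log(1/\alpha_{\nu-1})+GU$.

Within a visit, $-\sum g$ is at most the net decrease of $S$. A finished visit ends with $S>-G$, and an unfinished one has $S>0$. Therefore $-\sum g\le S_\nu+F(H+G)$, which proves (9).

Each slot with $R_t=1$ is followed by a declaration with conditional probability at least $b$. If $U_\tau\ge k+2$, the first $k$ such chances have all failed. ■

## APPENDIX C
## PROOF OF THEOREM 1

### A. Lower Bounds

Fix a masking level $\gamma$. Let $m\in\{\ell,2\ell\}$ and $p=2\lambda/(\gamma(m-\ell+1))$, so that $pm\to0$.

Construct a process from *ordinary* slots and *blocks* of $m$ idle slots. An ordinary slot is busy with probability $\gamma$, independently of the past. After a busy slot, a block starts with probability $p$. Blocks start in no other way.

The process regenerates at every busy slot, so its stationary version is an alternating renewal process. A given slot is the $k$th slot of a block with probability $\gamma p/(1+\gamma pm)$. Thus $\ell$ given consecutive slots are idle with probability at least $2\lambda/(1+\gamma pm)$, and the law lies in $\mathcal C(\ell,\lambda)$ for small $\lambda$.

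Suppose a policy has $\tau<\infty$ almost surely and $\Pr[\mathrm{err}]\le\zeta$ under this law. Let $\mathcal B$ be the event that the declared slot lies in a block. Lemma 1 applies to an ordinary slot even if all earlier states and the type of the current slot are revealed. So $\zeta\ge\zeta_\gamma(1-\Pr[\mathcal B])$, that is, $\Pr[\mathcal B]\ge s$.

Define the *evidence* of a block as the product of $w_\gamma=f_1/q_\gamma$ over the observations taken from it so far. Put $h=s/(4pm)$, which exceeds 1 for small $\lambda$.

*Declaring with little evidence.* Fix $i$, $t$ and $k\le m$. Let $\Pi$ be the product of $w_\gamma$ over the observations of process $i$ in slots $t-k+1,\dots,t$.

Given a hidden history ending with a busy slot at $t-k$, these $k$ slots begin a block with probability $p$. Alternatively, they are all ordinary with any specified states, with probability at least $(1-p)^k\ge1/2$ times the i.i.d. probability of those states. The factors of the likelihood due to the policy and to other processes are the same in both cases. Comparing likelihoods gives

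$$\Pr[\text{slot }t\text{ of process }i\text{ is the }k\text{th of a block}\mid\mathcal F_t]\le2p\,\Pi .$$

Multiply by the $\mathcal F_t$-measurable indicator that $i$ is declared at $t$ and $\Pi<h$, and sum over $i,t,k$. The probability of $\mathcal B$ with evidence below $h$ is then at most $2pmh=s/2$. Hence, with probability at least $s/2$, some block reaches evidence $h$ by time $\tau$.

*Finding such a block.* In each slot, the conditional probability of observing a block not observed before is at most $pm$. For a new process this follows from stationarity. For any other process, the block must have started within the last $m$ slots and after the previous observation, and each such start has conditional probability at most $p$. So the expected number of blocks observed is at most $pm\,\mathbb E\tau$.

Given the hidden paths, a block supplies at most $m$ i.i.d. observations from $f_1$. For $\theta\ge0$, let $M=\mathbb E_1w_\gamma^\theta$, which is at least 1 by Jensen's inequality. By the maximal inequality, a block reaches evidence $h$ with probability at most $h^{-\theta}M^m$. Therefore

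$$\mathbb E\tau\ge\frac{s\,h^\theta}{2pm\,M^m}.$$

Taking $m=2\ell$ and $\theta=0$ gives $\mathbb E\tau\ge s\gamma/(8\lambda)$, the lower bound in case 1.

Taking $m=\ell$ gives $h=\lambda^{-1+o(1)}$ and the exponent $1+\theta-c\log M$. If $\Lambda=\infty$, then $\gamma=\beta=1$. Otherwise, $w_\gamma\le w(1-\beta)/(1-\gamma)$, and we let $\gamma\downarrow\beta$. Optimizing over $\theta$ gives the lower bound in case 2.

In case 3, take $m=\ell$ and $\gamma$ close to $\beta$. For small $\lambda$, $(\operatorname{ess\,sup}w_\gamma)^\ell<h$, so no block can reach evidence $h$. Every policy that meets the constraint then has $\Pr[\tau=\infty]>0$.

### B. Upper Bound in Case 1

We have $\mathbb E_1v=D(f_1\|q_{\beta'})-D(f_1\|q_\epsilon)$. Choose $\epsilon$ small and $\beta'$ close to $\beta$, so that $\mathbb E_1v>1/c$. Use the main policy with $H=\log2$, $\bar H=\infty$, and the constant floor $\alpha=\bar\alpha\lambda$.

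A visit starts at a time independent of the new process. With conditional probability at least $\lambda$, that process is idle for the first $\ell$ slots. In that case the visit survives $\ell-1$ observations with probability at least $1/2$, by (8). By the law of large numbers, the sum of $v$ over $\ell-1$ idle observations exceeds $\log(1/\alpha)$ with probability tending to 1.

When both events occur, $R_t$ reaches 1 while the visit continues. The next slot then produces a declaration with probability at least $b$. So for small $\lambda$ each visit ends the search with probability at least $\lambda b/3$, and the expected number of visits is at most $3/(\lambda b)$.

Apply (9) with $\nu=1$ up to $\tau\wedge n$, use optional stopping and L3.2, and let $n\to\infty$:

$$d\,\mathbb E\tau\le\log\frac1\alpha+G\Bigl(1+\frac1b\Bigr)+\kappa\Bigl(H+\frac{3(H+G)}{\lambda b}\Bigr).$$

For any fixed $\bar\alpha$, this gives $\mathbb E\tau\le C/\lambda$ for small $\lambda$, with $C$ independent of $\bar\alpha$. By (5), $\Pr[\mathrm{err}]\le\zeta'+\bar\alpha(C+1)/\rho$. This is at most $\zeta$ for small $\bar\alpha$.

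### C. Upper Bound in Case 2

For small $\eta>0$, put $\beta'=\beta-\eta$, $w'=f_1/q_{\beta'}$ and $r=1/c+\eta$. Since $q_{\beta'}\le q_\beta+\eta f_1$, we have $w'\ge w/(1+\eta w)$. Define

$$\psi_\eta(\theta)=\theta r-\log\mathbb E_1\Bigl(\frac{w}{1+\eta w}\Bigr)^\theta,\qquad\theta\ge0.$$

These continuous functions decrease to $\theta/c-\log\mathbb E_1w^\theta$ as $\eta\downarrow0$. For small $\eta$ they tend to $-\infty$ as $\theta\to\infty$, because $1/c<\log\bar w$. Their maxima are thus attained in a fixed compact interval and decrease to $(\Gamma(c)-1)/c$, which is finite. Consequently

$$J=\max_{\theta\ge0}\{\theta r-\log\mathbb E_1(w')^\theta\}$$

is attained, and $\limsup_{\eta\downarrow0}J\le(\Gamma(c)-1)/c$.

At the maximizer, let $Q\propto f_1(w')^\theta$. The first-order condition gives $\mathbb E_Q\log w'\ge r$ and $D(Q\|f_1)=J$. By Jensen's inequality, $\mathbb E_Qw'>1$. So L2.2 applies to $v=\log(Q/q_{\beta'})$, and $\mathbb E_Qv\ge r+J$.

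Use this score with the constant floor $\alpha=e^{-\ell(r+J-\eta/3)}$, and spend exactly $\ell$ slots on each process. With $Q$-probability tending to 1, a sample of $\ell-1$ i.i.d. observations satisfies

$$\sum v>\log(1/\alpha),\qquad\sum\log(Q/f_1)\le\ell(J+\eta/3).$$

Under $f_1$, this event has probability at least $\frac12e^{-\ell(J+\eta/3)}$, and it forces $R_t$ to reach 1. Counting visits as before,

$$\mathbb E\tau\le\frac{2\ell}{b\lambda}e^{\ell(J+\eta/3)},\qquad\alpha\,\mathbb E\tau\le\frac{2\ell}{b}e^{-\ell\eta/3}\to0.$$

By (5), the constraint holds for small $\lambda$. The delay exponent is at most $1+c(J+\eta/3)$. Let $\eta\downarrow0$. ■

## APPENDIX D
## PROOF OF THEOREM 2

Write $A_1=N\log(1/\delta)$, $A_2=\log T$ and $L=L(A_1,A_2)$. By convexity, $D_1$ increases strictly from 0 and $D_2$ decreases strictly to 0 on $[0,\beta]$. Both constraints defining $L$ are therefore tight at the optimum, and $L=\Theta(A_1+A_2)$.

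It suffices to argue along subsequences on which

$$A_1/L\to D_1(\epsilon_0),\qquad A_2/L\to D_2(\epsilon_0)$$

for some $\epsilon_0\in[0,\beta]$. The hypotheses give $N=o(L)$ and $\log(1/\delta)=o(L)$. Fix $\eta\in(0,1)$.

### A. Upper Bound

Choose $\epsilon$ near $\epsilon_0$, $\beta'$ near $\beta$, $G_0$ large and $\eta'>0$ small, so that

$$(1+\eta)d_1>D_1(\epsilon_0),\qquad(1+\eta)d_2>(1+\eta')D_2(\epsilon_0).\tag{10}$$

This is possible at the endpoints too, since one right-hand side is then zero. Use the floors

$$\alpha_t=\bar\alpha\,(t+1)^{-1-\eta'},\tag{11}$$

with $\bar\alpha\le1$ small enough that $\sum_t\alpha_t\le\rho(\zeta-\zeta')$. By (5), the policy is reliable.

Let $n=\lceil(1+\eta)L\rceil$, $H=\log(4/\delta)$ and $\bar H=H+\log n$. Suppose process $i$ is idle in the window of $n$ slots starting at $\nu\le T$. Call a visit to $i$ a *loss* if it starts after slot $\nu$ and ends in the window. The cyclic order gives

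$$F\le N(1+\text{number of losses}).\tag{12}$$

In a loss, the sum of $g$ either falls to $-H$ from the start of the visit, or falls to $-\bar H$ from the last time that $S=\bar H$. Apply (8) to the first visit to $i$ that starts after $\nu$. A loss occurs with probability at most $e^{-H}+ne^{-\bar H}=\delta/2$.

Without a loss, $F\le N$, and (9) gives

$$GU\ge\sum Y_t-(1+\eta')A_2-\kappa A_1-o(L).$$

By (10), $nd$ eventually exceeds the subtracted terms by $2c_1n$, for some $c_1>0$. By Azuma's inequality, $\sum Y_t\ge n(d-c_1)$ except with probability $e^{-\Omega(n)}$. In that case $U\ge c_1n/G$. By L3.2, this occurs together with $\tau\ge\nu+n$ with probability $e^{-\Omega(n)}$. Since $\log(1/\delta)=o(n)$, eventually

$$\Pr[\tau\ge\nu+n]\le\delta/2+e^{-\Omega(n)}\le\delta,$$

uniformly in $\nu$ and the array.

### B. Lower Bound

Suppose $\ell^*\le n=\lfloor(1-\eta)L\rfloor$ along a subsequence. Then some reliable policy satisfies (7) with $\ell=n$. Both of its guarantees remain valid for random arrays, by averaging.

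Take a masking level $\gamma$ close to $\beta$, and a small $\eta'>0$. Let $P_\gamma$ make all states i.i.d. with busy probability $\gamma$. Let $P'$ make the states independent, with busy probability $\gamma$ before slot $\nu$ and $\epsilon$ from $\nu$ onward.

*Step 1: a window in which the user rarely declares.* We choose $\nu\le T$ and $\epsilon$ so that

$$P'[\tau\ge\nu]\ge s,\qquad P'[\tau\ge\nu+n]\ge s-o(1).\tag{13}$$

The first inequality follows from (2), since the two laws agree before $\nu$. If $\epsilon_0=\beta$, take $\nu=1$ and $\epsilon=\gamma$. Then (2) gives the second inequality too.

Otherwise take $\epsilon=\epsilon_0$, and note that $n=O(\log T)$. At least $T/n$ disjoint windows start at slots $\nu\le T$. One of them has $P_\gamma[\nu\le\tau<\nu+n]\le n/T$. Whatever the user selects, the likelihood ratio of $P'$ to $P_\gamma$ through this window is $\prod(q_\epsilon/q_\gamma)(X_t)$. The law of large numbers gives

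$$P'[\nu\le\tau<\nu+n]\le o(1)+\frac nT\,e^{n(D(q_\epsilon\|q_\gamma)+\eta')}=o(1),\tag{14}$$

provided that $(1-\eta)(D(q_\epsilon\|q_\gamma)+\eta')<D_2(\epsilon_0)$. This proves (13).

*Step 2: hiding an idle process.* If $\epsilon_0=0$, every process is idle in the window, and (13) already contradicts (7).

Otherwise put $m=\lceil(1+\eta)n/N\rceil$, so that

$$m\sim(1-\eta^2)\log(1/\delta)/D_1(\epsilon_0)\to\infty.$$

At most $N/(1+\eta)$ processes are observed more than $m$ times in the window. Averaging over processes and using (13), we find $i$ such that

$$\mathcal A=\{\tau\ge\nu+n,\ \text{process }i\text{ is observed at most }m\text{ times in the window}\}$$

has $P'[\mathcal A]\ge2s'$, for a constant $s'>0$.

Obtain $P''$ from $P'$ by making process $i$ idle throughout the window. The log-likelihood ratio of $P'$ to $P''$ is the sum of $\log(q_\epsilon/f_1)$ over the observations of $i$ in the window. Under $P'$ these observations are i.i.d. with density $q_\epsilon$. By the strong law, the first $m$ partial sums are all at most $m(D(q_\epsilon\|f_1)+\eta')$ with probability tending to 1. Hence, for $\gamma$ close enough to $\beta$ and $\eta'$ small enough, eventually

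$$P''[\mathcal A]\ge s'e^{-m(D(q_\epsilon\|f_1)+\eta')}\ge s'\delta^{1-\eta^2/2}>\delta .$$

This contradicts (7). ■

## APPENDIX E
## PROOF OF THEOREM 3

*Upper bound.* Use the main policy with the floors (11), $H=\log2$, and

$$\bar H=\max\{H,\ \log(2N(H+G)/d_1)\}.$$

Condition on $\mathcal F_{\nu-1}$ with $\tau\ge\nu$. Let $\sigma=(\tau-\nu+1)\wedge n$, and let $\Xi$ count the losses in the $\sigma$ slots starting at $\nu$.

At most $1+\Xi$ visits to the idle process start after $\nu$ within these slots. Apply (8) from the start of each such visit and from each of the $\sigma$ slots:

$$\mathbb E\Xi\le\tfrac12(1+\mathbb E\Xi)+e^{-\bar H}\mathbb E\sigma.$$

By (12), $\mathbb EF\le2N(1+e^{-\bar H}\mathbb E\sigma)$. Optional stopping in (9), together with L3.2, now yields

$$(d_2+\kappa d_1)\mathbb E\sigma\le\log(1/\alpha_{\nu-1})+O(N)+\kappa d_1\mathbb E\sigma.$$

Letting $n\to\infty$ bounds the delay by $(1+\eta')\log\nu/d_2+O(N)$. As $\epsilon\downarrow0$ and $\beta'\uparrow\beta$, we have $d_2\to K$. So for every $\eta>0$,

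$$W^*(N,T)\le(1+\eta)\log T/K+C_\eta N.$$

*Lower bound.* Repeat Step 1 of Appendix D with $\epsilon=0$ and $n=\lfloor(1-\eta)\log T/K\rfloor$. By (14) and $P'[\tau\ge\nu]\ge s$, we have $P'[\tau\ge\nu+n\mid\tau\ge\nu]\to1$, uniformly in $N$ and the reliable policy. Thus $W^*\ge(1-o(1))\log T/K$.

Next, at least half of the processes are unobserved in the first $\lfloor N/2\rfloor$ slots. By (2), there is a process $i$ such that, with $P_\gamma$-probability at least $s/2$, the user neither observes $i$ nor declares in these slots. Making $i$ idle from slot 1 does not change this probability. Thus $W^*\ge sN/4$. ■

## APPENDIX F
## PROOF OF THEOREM 4

Put $A_1=\log(1/\delta)$ and $A_2=\log T$. The maximum in the theorem equals

$$\tilde L(A_1,A_2)=\max\{x:\ xJ_1(Q)\le A_1,\ xJ_2(Q)\le A_2\text{ for some }Q\}.$$

The functions $J_1,J_2$ are convex and continuous, with no common zero. The set of points dominating some $(J_1(Q),J_2(Q))$ is therefore closed and convex. Strict separation from this set gives

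$$\tilde L(A_1,A_2)=\inf_{\theta>0}\frac{A_1+\theta A_2}{\Phi(\theta)},\qquad\Phi(\theta)=\min_Q\{J_1(Q)+\theta J_2(Q)\}.$$

So $\tilde L$ is homogeneous, concave and upper semicontinuous. It is thus continuous on the segment $A_1+A_2=1$ in the nonnegative quadrant, where it is also positive. Pass to a subsequence with $(A_1,A_2)/\tilde L\to(x_1,x_2)$, so that $\tilde L(x_1,x_2)=1$. Fix $\eta\in(0,1)$.

### A. Upper Bound

Choose $\theta$ with $x_1+\theta x_2<(1+\eta)\Phi(\theta)$. For $\zeta'<\zeta$, let $(Q,h,h')$ minimize

$$\tfrac1ND(Q\|f_1)+(1-\tfrac1N)D(Q\|h)+\theta D(Q\|h')$$

over all $Q$, $h\in\mathcal M_0$ and $h'\in\mathcal M_{\zeta'}$. If $N=1$, also choose $h$ to minimize $D(Q\|h)$. Call the minimum $\Phi'$. For $\zeta'$ near $\zeta$, we still have $x_1+\theta x_2<(1+\eta)\Phi'$.

Set $v=\log(Q/h')$ and $g=\log(f_1/h)$. Optimality in $Q$ gives $Q>0$ and the pointwise identity

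$$u:=\Phi'-\theta v=\log(Q/h)-g/N.$$

Optimality in $h$ gives $\mathbb E_z[Q/h]\le1$ for every state $z$. By Jensen's inequality,

$$\mathbb E_1e^u=\mathbb E_Q(f_1/h)^{1-1/N}\le1.$$

It follows that $\mathbb E_1v\ge\Phi'/\theta>0$, and so $\mathbb E_1e^v>1$. Optimality in $h'$ gives

$$(1-\zeta')\mathbb E_1e^v+\zeta'\mathbb E_ze^v\le1\quad\text{for every busy }z.$$

Thus (4) holds with $\varphi\equiv1$ and $\rho=(\mathbb E_1e^v-1)/\zeta'$. With the floors (11), rule (3) is reliable.

Divide time into frames of a fixed length $m$. Within a frame, always observe a process whose sum of $g$ in that frame is largest. Let $G=\max|g|$. By induction, the second largest sum never exceeds the smallest by more than $G$.

Suppose process $i$ is idle throughout a frame. Let $\sigma$ be the last slot of the frame in which another process is observed, with $\sigma=0$ if there is none. At time $\sigma$, the sum of process $i$ exceeds the average of the $N$ sums by at most $2G$. Hence

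$$\sum_{t\le\sigma}u(X_t)\le2G+\sum_{t\le\sigma,\ a_t=i}\log\frac Q{f_1}(X_t)+\sum_{t\le\sigma,\ a_t\ne i}\log\frac Qh(X_t).$$

For $0\le k\le m$, let $M_k$ be the product over the frame of the following factors, evaluated at $X_t$:

- for $t\le k$, the factor is $Q/f_1$ if $a_t=i$, and $Q/h$ otherwise;
- for $t>k$, the factor is $e^u$ if $a_t=i$, and 1 otherwise.

Every factor has conditional mean at most 1, and $e^{\sum u}\le e^{2G}M_\sigma\le e^{2G}\sum_kM_k$. Therefore, given the history before the frame,

$$\mathbb Ee^{-\theta\sum v}\le(m+1)e^{2G-m\Phi'}=:e^{-m\Phi''}.$$

Choose $m$ large and $\eta'$ in (11) small, so that $x_1+\theta(1+\eta')x_2<(1+\eta)\Phi''$.

An idle window of $n=\lceil(1+\eta)\tilde L\rceil$ slots contains at least $n/m-3$ full frames before its last slot. If the user has not declared by the end of the window, then $R_t<1$ throughout these frames. Their total of $v$ is then at most $\log(1/\alpha_{T+m})$. By Markov's inequality, this has probability at most

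$$\alpha_{T+m}^{-\theta}\,e^{-(n-3m)\Phi''},$$

which is eventually at most $\delta$.

### B. Lower Bound

Suppose a reliable policy satisfies (7) with $\ell=n=\lfloor(1-\eta)\tilde L\rfloor$. Choose $Q$ with $J_1(Q)\le x_1$ and $J_2(Q)\le x_2$. Let $h'$ be a mixture close to one attaining $J_2(Q)$, with busy weight strictly above $\zeta$. Under i.i.d. states with these weights, (2) holds for some $s>0$.

Let $P'$ be the auxiliary law under which the observations are i.i.d. $h'$ before $\nu$ and i.i.d. $Q$ from $\nu$ onward. If $x_2=0$, replace $Q$ by the nearby $h'$ and take $\nu=1$. If $x_2>0$, choose $\nu$ as in (14), with $D(Q\|h')$ in place of $D(q_\epsilon\|q_\gamma)$. In both cases (13) holds.

If $x_1=0$, then $Q=f_1$, and (13) contradicts (7). Otherwise choose $i$ and $\mathcal A$ as in Step 2 of Appendix D. Let $h$ minimize $D(Q\|h)$ over $\mathcal M_0$. Under $P''$, keep the traffic before $\nu$ unchanged. In the window, make process $i$ idle, and give the other processes i.i.d. states with observation law $h$.

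Let $n_i$ count the observations of $i$ in the window. By the martingale law of large numbers, in $P'$-probability,

$$\log\frac{dP'}{dP''}=n_iD(Q\|f_1)+(n-n_i)D(Q\|h)+o(n).$$

Since $D(Q\|h)\le D(Q\|f_1)$, this is at most $(1+\eta)nJ_1(Q)+o(n)$ on $\mathcal A$. For $h'$ sufficiently close to the minimizer, we eventually obtain

$$P''[\mathcal A]\ge s'\delta^{1-\eta^2/2}>\delta,$$

which contradicts (7). ■

## REFERENCES

[1] Q. Zhao and J. Ye, "Quickest detection in multiple ON–OFF processes," *IEEE Trans. Signal Process.*, vol. 58, no. 12, 2010.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[3] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, 1963.

[4] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[5] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

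[6] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[7] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] M. L. Malloy, G. Tang, and R. D. Nowak, "The sample complexity of search over multiple populations," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] Q. Xu, Y. Mei, and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[11] L. Citron, K. Cohen, and Q. Zhao, "Searching for a hidden Markov anomaly over multiple processes," arXiv:2506.17108, 2025.

[12] V. Chandar, A. Tchamkerten, and G. Wornell, "Optimal sequential frame synchronization," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

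[13] G. V. Moustakides, "Multiple optimality properties of the Shewhart test," *Sequential Anal.*, vol. 33, 2014.

[14] A. Tajer and J. Heydari, "Probability-maximizing change detection: Finite-window optimality," arXiv:2609.02570, 2026.

[15] J. Unnikrishnan, V. V. Veeravalli, and S. P. Meyn, "Minimax robust quickest change detection," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] J. Shin, A. Ramdas, and A. Rinaldo, "E-detectors: A nonparametric framework for sequential change detection," *New England J. Statist. Data Sci.*, vol. 2, 2024.

[17] A. Ram and A. Ramdas, "Asymptotically optimal sequential change detection for bounded means," arXiv:2602.05272, 2026.

[18] D. Blackwell and T. S. Ferguson, "The Big Match," *Ann. Math. Statist.*, vol. 39, 1968.

[19] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton, "Making commitments in the face of uncertainty: How to pick a winner almost every time," in *Proc. ACM STOC*, 1996.

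[20] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, vol. 5, 2013.

[21] M. Qiao and G. Valiant, "A theory of selective prediction," in *Proc. COLT*, 2019.

[22] D. Rosenberg, E. Solan, and N. Vieille, "The maxmin value of stochastic games with imperfect monitoring," *Int. J. Game Theory*, vol. 32, 2003.
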